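# Pooling short panels of extremes without latent groups

Claude

*Autonomous unpublished manuscript*

## Abstract

Pooling is meant to compensate for short records of extremes, yet the available guarantees for data-driven pooling let every record become long. We keep the number $T$ of maxima per individual fixed and give each individual its own generalized extreme value coefficients, with serially independent maxima and a time-constant shape. For coefficients in a compact set, we prove that their joint distribution is identified by three maxima, or by $d+2$ maxima when the location follows a linear regression with $d$ coefficients. If the shapes are bounded away from zero and their distribution has no atoms, any $T\ge2$ suffices, even when location and scale change freely over time. In both cases, for weak cross-sectional dependence and shapes above $-1$, a minimum distance estimator yields return levels with the limiting risk of an oracle that knows this distribution. When locations and scales are time-constant but unrestricted, the distribution of a bounded shape can be estimated uniformly consistently if and only if $T\ge3$. On a shape interval that excludes zero, the minimax Wasserstein rate is $1/\log n$ in the effective number $n$ of individuals, analytic averages are estimable at polynomial rates, and a fixed set of latent shape groups at rate $n^{-1/2}$.

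## 1. Introduction

Return levels are usually obtained by fitting a generalized extreme value (GEV) distribution to a short series of block maxima. When maxima $Y_{i,t}$ are recorded for individuals $i=1,\dots,N$ at times $t=1,\dots,T$, one hopes that a large $N$ can make up for a small $T$. The obstacle is that the individuals differ, possibly in all of their parameters.

Regional frequency analysis pools within regions that are taken to be homogeneous (Hosking and Wallis, 1997), and hierarchical models impose a Gaussian law on the individual parameters (Cooley, Nychka and Naveau, 2007). Dupuis, Engelke and Trapin (2023) propose a panel GEV regression with latent groups that are learned from the data. Their consistency result keeps $N$ fixed and lets $T\to\infty$. Later theory for tail clustering (Chen, Oesting and Zhou, 2025), fused shape parameters (Yoshida, Momoki and Kawano, 2026) and Gaussian random effects (Momoki and Yoshida, 2026) also needs a diverging number of extremes per individual. In that regime each individual can be fitted consistently on its own. For fixed $T$, on the other hand, estimators based on hard assignments are in general inconsistent (Bryant and Williamson, 1978).

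In this paper we ask what a panel reveals when $T$ stays fixed and no group structure is assumed. This is a question about continuous mixtures over location, scale and shape together. General results on repeated measurements treat finitely many components (Allman, Matias and Rhodes, 2009; Vandermeulen and Scott, 2019; Wei and Nguyen, 2022), or assume injectivity of the kind that we need to prove (Hu and Schennach, 2008). Results for duration models and linear panels keep the shape of the error law common to all individuals (Heckman and Singer, 1984; Arellano and Bonhomme, 2012; Gu and Koenker, 2017). For extremes, the shape is what drives extrapolation.

Our first result is that three maxima per individual determine any compactly supported joint distribution of location, scale and shape. Each covariate in the location costs one further observation. A second identification argument applies to shapes that are bounded away from zero and almost surely irrational. There, $T\ge2$ observations determine the compactly supported joint law of $2T+1$ individual parameters.

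Our second result turns identification into optimal pooling. For weakly dependent individuals with shapes above $-1$, an estimator that needs neither groups nor a smoothing parameter attains the oracle risk for every return level.

Our third result quantifies how fast heterogeneity in the shape can be learned when each individual has an arbitrary time-constant location and scale. Two maxima are then useless in the minimax sense, and three suffice. For a shape interval that excludes zero, three maxima already give the best rate available at any fixed $T$.

Section 2 presents the model and the identification theorem. Sections 3 and 4 treat return levels and the distribution of the shape, and Section 5 discusses limitations. All proofs are in the Appendix.

## 2. A panel model without groups

### 2.1. Extreme value theory

The non-degenerate limits of normalized maxima are the GEV distributions
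$$H(y\mid\mu,\sigma,\xi)=\exp\left\{-\left(1+\xi\frac{y-\mu}{\sigma}\right)_+^{-1/\xi}\right\},$$
where the case $\xi=0$ is defined by continuity. If $E$ is standard exponential, then $Z=(E^{-\xi}-1)/\xi$ has distribution $H(\cdot\mid0,1,\xi)$. We write $h_\xi$ for its density and $\varphi_\xi$ for its characteristic function. The $p$-quantile of $H(\cdot\mid\mu,\sigma,\xi)$ is $\mu+\sigma\{(-\log p)^{-\xi}-1\}/\xi$, the return level for the period $1/(1-p)$.

### 2.2. A panel GEV regression model with individual coefficients

Individual $i$ has a fixed or random parameter
$$\theta_i=(\mu_{i,1},\dots,\mu_{i,T},\ \sigma_{i,1},\dots,\sigma_{i,T},\ \xi_i)\in\Theta\subset\mathbb R^T\times(0,\infty)^T\times\mathbb R .$$
Given $\theta_i$, the entries of $Y_i=(Y_{i,1},\dots,Y_{i,T})$ are independent, with
$$Y_{i,t}\sim H(\cdot\mid\mu_{i,t},\sigma_{i,t},\xi_i).$$
Let $P_\theta$ be this conditional law and $p_\theta$ its density. For a probability measure $\Pi$ on $\Theta$, let $P_\Pi=\int P_\theta\,d\Pi$, with distribution function $F_\Pi$. We consider two parameter sets.

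**Assumption 1:** $\Theta$ is compact. Each $\theta\in\Theta$ has $\sigma_1=\dots=\sigma_T$ and $(\mu_1,\dots,\mu_T)^\top=X\kappa$ for some $\kappa\in\mathbb R^d$. Here $X$ is a known $T\times d$ matrix of rank $d$ that contains a column of ones, and $T\ge d+2$.

**Assumption 2:** $\Theta$ is compact and contains no point with $\xi=0$, and $T\ge2$.

Time-invariant covariates are absorbed in $\theta_i$, whatever the form of their effect. Assumption 1 with $d=1$ therefore contains the flood model of Dupuis, Engelke and Trapin (2023). Assumption 2 allows covariates in both location and scale, with any links, as in their simulation and temperature models.

The individuals may be dependent. We define the effective number of individuals by
$$n=\frac{N^2}{4\sum_{i,j}\alpha_{ij}},\qquad \alpha_{ij}=\sup_{A,B}\big|\mathbb P(Y_i\in A,Y_j\in B)-\mathbb P(Y_i\in A)\mathbb P(Y_j\in B)\big| .$$
Every empirical frequency $N^{-1}\sum_i\mathbb I\{Y_i\in A\}$ has variance at most $1/(4n)$. Under independence $n=N$.

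### 2.3. Identification

**Theorem 1.** *Let $\Pi$ and $\Pi'$ be probability measures on $\Theta$ with $P_\Pi=P_{\Pi'}$.*

*(a) Under Assumption 1, $\Pi=\Pi'$.*

*(b) Under Assumption 2, the restrictions of $\Pi$ and $\Pi'$ to $\{\xi\notin\mathbb Q\}$ coincide. In particular, $\Pi=\Pi'$ if $\Pi(\xi\in\mathbb Q)=0$.*

Part (a) allows Fréchet, Gumbel and Weibull individuals in the same panel. Its proof removes them in order of decreasing $|\xi|$, which is a continuous version of the ordering argument of Teicher (1963).

Part (b) applies whenever the law of the shape has no atoms. Its proof continues $F_\Pi$ analytically around the endpoints of the GEV supports. One turn multiplies $\log H$ by $e^{-2\pi i/\xi}$, and turning independently at different times separates the shapes.

Some exception in (b) is unavoidable. For $\xi=1$ and $b=\mu-\sigma$, the function $H=\exp\{-\sigma/(y-b)\}\mathbb I\{y>b\}$ solves $\partial_bH+\sigma\partial_\sigma^2H=0$. For any smooth compactly supported $\chi(b,\sigma)$, the positive and negative parts of $-\partial_b\chi+\partial_\sigma^2(\sigma\chi)$ therefore give the same mixture. Using them for the parameters at $t=1$, with all other parameters fixed, destroys identification for every $T$.

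## 3. Return level estimation

Let $\widehat F$ be the empirical distribution function of $Y_1,\dots,Y_N$, and let $w$ be the standard normal law on $\mathbb R^T$. In the spirit of Deely and Kruse (1968), take
$$\widehat\Pi\in\operatorname*{arg\,min}_{\Pi'}\int(\widehat F-F_{\Pi'})^2\,dw ,$$
where $\Pi'$ ranges over all probability measures on $\Theta$. This is a convex problem. Minimizers are chosen measurably throughout.

Let $Q$ be a continuous function on $\Theta$, such as a return level of any fixed period, and put
$$Q_\Pi(y)=\frac{\int Q(\theta)p_\theta(y)\,d\Pi(\theta)}{\int p_\theta(y)\,d\Pi(\theta)},$$
with $Q_\Pi(y)=\int Q\,d\Pi$ if the denominator vanishes. Following Robbins (1956), we estimate $Q(\theta_i)$ by $Q_{\widehat\Pi}(Y_i)$. An oracle that knows $\Pi$ has risk
$$\mathcal R(\Pi)=\int\mathbb E_\theta\{Q_\Pi(Y)-Q(\theta)\}^2\,d\Pi(\theta).$$

**Theorem 2.** *Fix $T$ and let $\xi>-1$ on $\Theta$. Suppose that $n\to\infty$ and that $\Pi_N=N^{-1}\sum_i\mathrm{law}(\theta_i)$ converges weakly to $\Pi$. Suppose either that Assumption 1 holds, or that Assumption 2 holds and $\Pi(\xi\in\mathbb Q)=0$. Then $\widehat\Pi\to\Pi$ weakly in probability, and for every continuous $Q$,*
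$$\frac1N\sum_{i=1}^N\mathbb E\{Q_{\widehat\Pi}(Y_i)-Q(\theta_i)\}^2\longrightarrow\mathcal R(\Pi).$$

This limit cannot be improved. If the pairs $(\theta_i,Y_i)$ are independent with $\theta_i\sim\Pi$, then $Q_\Pi(Y_i)$ is the conditional mean of $Q(\theta_i)$ given the whole panel. Any estimates $\widetilde Q_i$ computed from the maxima thus have risk
$$\mathcal R(\Pi)+\frac1N\sum_i\mathbb E\{\widetilde Q_i-Q_\Pi(Y_i)\}^2 .$$
A method that reports one value for each of $G$ groups keeps a positive excess risk as $N\to\infty$, unless $Q_\Pi(Y)$ itself takes at most $G$ values.

## 4. Heterogeneity in the shape parameter

In this section $\mu_{i,t}=\mu_i\in\mathbb R$ and $\sigma_{i,t}=\sigma_i>0$ are unrestricted, and $\xi_i$ lies in a compact interval $\Xi$ of length $|\Xi|>0$. The target is $\nu_N=N^{-1}\sum_i\mathrm{law}(\xi_i)$. For fixed parameters this is the empirical distribution of the shapes.

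Let $\mathcal P_n$ be the class of all such panels with effective number of individuals at least $n$. With $W_1$ the Wasserstein distance, define
$$\mathcal M_T(n)=\inf_{\widetilde\nu}\ \sup_{\mathcal P_n}\ \mathbb E\,W_1(\widetilde\nu,\nu_N).$$

For $T\ge3$, order the first three maxima of individual $i$ and compute their sample L-skewness
$$R_i=\frac{Y_{i,(3)}-2Y_{i,(2)}+Y_{i,(1)}}{Y_{i,(3)}-Y_{i,(1)}}\in(-1,1).$$
Given $\theta_i$, its distribution function $K_{\xi_i}$ depends only on the shape. Let $K_\nu=\int K_\xi\,d\nu$, let $\widehat K$ be the empirical distribution function of the $R_i$, and let $\|\cdot\|$ be the norm of $L^2(-1,1)$. Our estimator $\widehat\nu$ minimizes $\|\widehat K-K_\nu\|$ over all probability measures on $\Xi$.

**Theorem 3.** *Fix $T$ and $\Xi$, and let $n\ge2$. The positive constants $c,C$ below do not depend on $n$.*

*(a) If $T\le2$, then $\mathcal M_T(n)=|\Xi|/2$ for every $n$.*

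*(b) If $T\ge3$, then $\sup_{\mathcal P_n}\mathbb E\,W_1(\widehat\nu,\nu_N)\to0$ as $n\to\infty$.*

*Suppose from now on that $T\ge3$ and $0\notin\Xi$.*

*(c) We have*
$$\frac{c}{\log n}\le\mathcal M_T(n)\le\sup_{\mathcal P_n}\mathbb E\,W_1(\widehat\nu,\nu_N)\le\frac{C}{\log n}.$$

*(d) If $\omega$ is analytic near $\Xi$, then $\sup_{\mathcal P_n}\mathbb E\,|\int\omega\,d(\widehat\nu-\nu_N)|\le Cn^{-c}$, with constants depending on $\omega$.*

*(e) Let $n\to\infty$ and $\nu_N=\sum_{g=1}^G\pi_{g,N}\delta_{\xi_{(g)}}$, with fixed distinct $\xi_{(g)}$ and $\pi_{g,N}\to\pi_g>0$. Take $\eta_N\to0$ with $\eta_N\sqrt n\to\infty$. Let $\widehat G$ be the smallest number of atoms with which $\|\widehat K-K_\nu\|\le\eta_N$ is attainable, and minimize this distance over measures with at most $\widehat G$ atoms. Then $\mathbb P(\widehat G=G)\to1$, and the ordered atoms and their weights estimate those of $\nu_N$ with error $O_p(n^{-1/2})$.*

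Part (d) covers the moments of the shape across the panel. Part (e) shows that latent shape groups can be counted and estimated at the parametric rate from three maxima, although the individual memberships cannot be recovered.

## 5. Discussion

Consistent pooling of extremes requires neither long records nor a group structure. What a group structure buys is speed: in Theorem 3 it changes the rate from $1/\log n$ to $n^{-1/2}$.

The results have limits. The condition $n\to\infty$ excludes shocks that act on all individuals with undiminished strength, such as the exchangeable dependent copulas simulated by Dupuis, Engelke and Trapin (2023). We do not treat a shape that changes over time, as in their financial application. With covariates in the scale, we do not settle identification at rational shapes or for parameter sets that contain $\xi=0$. Finally, Theorem 2 gives no rate. The logarithmic rate in Theorem 3 warns that fine features of the population may need very large panels, and we have not studied finite-sample performance.

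# Appendix

Measures are finite and may be signed or complex, unless called probability measures. A measure *annihilates* a function if the integral of that function is zero.

## A.1. Auxiliary results

**Lemma 1.** *For each integer $l\ge1$ there are $\delta,C>0$ such that, for $|\xi|\le\delta$, we have $h_\xi\in C^l(\mathbb R)$ and $|h_\xi^{(k)}(z)|\le C(1+|z|)^{-l}$ for $k\le l$.*

**Proof.** On the support put $\Lambda=(1+\xi z)^{-1/\xi}$, so that $\Lambda'=-\Lambda^{1+\xi}$. By induction,
$$h_\xi^{(k)}=\Lambda^{1+(k+1)\xi}B_k(\Lambda,\xi)e^{-\Lambda}$$
for a polynomial $B_k$. Also $|z|\le|\log\Lambda|(\Lambda^\delta+\Lambda^{-\delta})$. If $(2l+1)\delta\le1/2$, then $(1+|z|)^lh_\xi^{(k)}$ is uniformly bounded and tends to zero as $\Lambda\to0$ or $\infty$. In particular, the extension by zero is $C^l$. ∎

The next lemma is a form of the classical theorem on bounded moments (Mikusiński, 1951).

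**Lemma 2.** *Let $\lambda$ be a compactly supported measure on $\mathbb R$. If $\int e^{-sx}d\lambda(s)=O(e^{-Sx})$ as $x\to\infty$ through the integers, then $\lambda$ vanishes on $(-\infty,S)$.*

**Proof.** Let $\lambda'$ be the image of $\lambda$ under $u=e^{-s}$. For large $|z|$ its Cauchy transform equals $\sum_kz^{-k-1}\int u^kd\lambda'$. This series converges for $|z|>e^{-S}$, so the transform has no jump across $(e^{-S},\infty)$. Stieltjes inversion gives the claim. ∎

**Lemma 3.** *Let $m$ be a measure on a compact Euclidean set, and let $s$ be a Borel function on it with values in $[s_*,\infty]$, where $s_*>0$. Suppose that $m$ annihilates functions $f_{u,x}$, indexed by a Euclidean parameter $u$ and by $x>0$. Suppose there is $\eta>0$ such that, for every $u$ and every finite $S$, as $x\to\infty$,*
$$f_{u,x}=e^{-sx}\{k_u+O(e^{-\eta x})\}\ \text{ uniformly on }\{s\le S\},\qquad f_{u,x}=O(e^{-Sx})\ \text{ uniformly on }\{s>S\}.$$
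*Here the functions $k_u$ are continuous in $u$ and uniformly bounded on each $\{s\le S\}$. If no nonzero measure on a level set $\{s=s_0\}$, $s_0<\infty$, annihilates all $k_u$, then $m$ vanishes on $\{s<\infty\}$.*

**Proof.** Suppose that $m$ vanishes on $\{s<s_0\}$, which is true for $s_0=s_*$, and put $S=s_0+\eta$. The hypotheses give
$$\int_{\{s\le S\}}e^{-sx}k_u\,dm=O(e^{-Sx}).$$
By Lemma 2, the image of $k_um$ under $s$ vanishes on $[s_0,S)$. Disintegrate $m$ over $s$. For almost every level in $[s_0,S)$, the conditional measure annihilates $k_u$ for all rational $u$, hence for all $u$, and so is zero. Thus $m$ vanishes on $\{s<S\}$. Now repeat the step. ∎

**Lemma 4.** *Let $D$ be a random variable with $\mathbb P(D=0)=0$. A compactly supported measure $\lambda$ on $(0,\infty)$ that annihilates $\sigma\mapsto\mathbb Ee^{iu\sigma D}$ for all real $u$ is zero.*

**Proof.** The $\lambda$-mixture of the laws of $\sigma D$ vanishes. Hence $\mathbb E|D|^{iv}\int\sigma^{iv}d\lambda=0$ for real $v$. The first factor is nonzero near $v=0$. The second is entire, so it vanishes identically. ∎

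Call $u$ a *contrast* if $X^\top u=0$. Write $\Phi_u(\sigma,\xi)=\prod_t\varphi_\xi(\sigma u_t)$. The next lemma removes the location by a moment recursion, a device familiar from Beran and Hall (1992).

**Lemma 5.** *Let $X$ have full column rank. Let $\mathcal S$ be a compact set of pairs $(\sigma,\xi)$ on which no nonzero measure annihilates $\Phi_u$ for all contrasts $u$. If a compactly supported measure $m$ on $\mathbb R^d\times\mathcal S$ annihilates $e^{iu^\top X\kappa}\Phi_u$ for all $u$, then $m=0$.*

**Proof.** Fix $b\in\mathbb R^d$, choose $z$ with $X^\top z=b$, and let $m_k$ be the $(\sigma,\xi)$-marginal of $(b^\top\kappa)^km$. Suppose that $m_l=0$ for all $l<k$. For a contrast $u$, dominated convergence gives
$$0=\epsilon^{-k}\int\Big\{e^{i\epsilon b^\top\kappa}-\sum_{l<k}\frac{(i\epsilon b^\top\kappa)^l}{l!}\Big\}\Phi_{u+\epsilon z}\,dm\longrightarrow\frac{i^k}{k!}\int\Phi_u\,dm_k\qquad(\epsilon\to0).$$
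Thus $m_k=0$. By induction all $m_k$ vanish, so the marginal of $e^{ib^\top\kappa}m$ vanishes for every $b$. Hence $m=0$. ∎

Finally, for real $w_0,\dots,w_k$ and complex $a\neq0$ with $|\operatorname{Im}a|\le|\operatorname{Re}a|/(2k)$,
$$\Big|\sum_je^{aw_j}\Big|\ge\frac12\sum_je^{w_j\operatorname{Re}a}.\tag{A.1}$$
To see this, divide by a term of largest modulus. Each other term becomes $e^{-u}e^{i\vartheta u}$ with $u\ge0$ and $|\vartheta|\le1/(2k)$, and this differs from $e^{-u}$ by at most $|\vartheta|$.

## A.2. Identification with covariates in the location

**Proof of Theorem 1(a).** Write $\theta=(\kappa,\sigma,\xi)$ and $m=\Pi-\Pi'$. The contrasts form a space of dimension at least two. After reordering time, there is a contrast $v$ with $v_1=1$ and a nonzero contrast $w$ with $w_1=0$. Deleting the first row of $X$ leaves a matrix of rank $d$ that still has a nonzero contrast.

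*Positive shapes.* Put $s=1/\xi$ for $\xi>0$ and $s=\infty$ otherwise. Let $Y=(Y_1,\dots,Y_T)\sim P_\theta$ and $Y'=(Y_2,\dots,Y_T)$. The measure $m$ annihilates
$$f_{u,x}=P_\theta(Y_1>e^x)\,\mathbb E_\theta e^{iu^\top Y'}.$$
On $\{s\le S\}$ the lower endpoints are bounded. The expansion in Lemma 3 therefore holds with $\eta=\min(1,s_*)$ and
$$k_u=(\sigma/\xi)^{1/\xi}\,\mathbb E_\theta e^{iu^\top Y'}.$$
For $\xi<1/S$ and $z>0$ we have $1-H(z\mid0,1,\xi)\le(1+z/S)^{-S}$, which gives the bound on $\{s>S\}$.

On a level set the shape is fixed and the factor $(\sigma/\xi)^{1/\xi}$ is positive. Lemmas 4 and 5, applied to $Y'$, show that only the zero measure annihilates all $k_u$ there. By Lemma 3, $m$ vanishes on $\{\xi>0\}$.

*Negative shapes.* By Lemma 5 it remains to show that a compactly supported measure $m'$ on $\{(\sigma,\xi):\sigma>0,\ \xi\le0\}$ is zero if it annihilates $\Phi_u$ for all contrasts $u$.

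For $\xi=-1/\beta<0$ we have $Z=\beta(1-E^{1/\beta})$. Let $\psi_\beta$ be the characteristic function of $E^{1/\beta}$. The entries of a contrast sum to zero, so $\Phi_u=\prod_t\psi_\beta(-\sigma\beta u_t)$. Locally uniformly in $\beta>0$,
$$\psi_\beta(u)=\Gamma(\beta+1)(-iu)^{-\beta}+O(|u|^{-2\beta}),\qquad|u|\to\infty.\tag{A.2}$$
Indeed, for $u>0$ rotate the contour in $\int_0^\infty\beta z^{\beta-1}e^{-z^\beta}e^{iuz}dz$ by a small fixed positive angle, and use $|e^{-z^\beta}-1|\le|z|^\beta$ on the new ray. For $u<0$ take conjugates.

Let $r$ be the number of nonzero entries of $w$. Put $s=r\beta$ for $\xi<0$ and $s=\infty$ for $\xi=0$. For real $u$, let $f_{u,x}=\Phi_{e^xw+uv}$. By (A.2), the expansion in Lemma 3 holds with $\eta=\min(1,s_*/r)$ and
$$k_u=\prod_{t:\,w_t\ne0}\Gamma(\beta+1)(i\sigma\beta w_t)^{-\beta}\prod_{t:\,w_t=0}\psi_\beta(-\sigma\beta uv_t).$$
On $\{s>S\}$, the required bound follows from Lemma 1 and integration by parts for $\xi$ near zero, and from (A.2) for the remaining shapes.

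The first product in $k_u$ never vanishes and does not depend on $u$. The second equals $\mathbb Ee^{iu\sigma D}$ with $D=-\beta\sum_{t:w_t=0}v_tE_t^{1/\beta}$, where the $E_t$ are independent standard exponentials. This variable has a continuous law because $v_1=1$. Lemmas 4 and 3 show that $m'$ vanishes on $\{\xi<0\}$.

*Zero shape.* What remains of $m'$ is a measure in $\sigma$ alone. It vanishes by Lemma 4 with $D=\sum_tw_tZ_t$ and independent standard Gumbel variables $Z_t$. ∎

## A.3. Identification with free location and scale

**Proof of Theorem 1(b).** Put
$$a=1/\xi,\qquad b_t=\operatorname{sign}(\xi)(\mu_t-\sigma_t/\xi),\qquad c_t=\sigma_t/|\xi| .$$
These quantities determine $\theta$ and range over a compact set. Choose $y_0>\max_t\sup_\Theta|b_t|$, and for $y_t>y_0$ define
$$\Lambda_t=\{(y_t-b_t)/c_t\}^{-a}.$$
At $(y_1,\dots,y_T)$, the distribution function of $P_\theta$ equals $\exp(-\sum_t\Lambda_t)$ if $\xi>0$ and equals $1$ if $\xi<0$. At $(-y_1,\dots,-y_T)$, it equals $0$ if $\xi>0$ and $\exp(-\sum_t\Lambda_t)$ if $\xi<0$. Let $m$ be the restriction of $\Pi-\Pi'$ to either sign of $\xi$. In both cases,
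$$\int\exp\Big(-\sum_t\Lambda_t\Big)dm\quad\text{is constant on }(y_0,\infty)^T.\tag{A.3}$$
Let $m^\circ$ be the restriction of $m$ to irrational $a$. We must show that $m^\circ=0$.

*Step 1: turning around the endpoints.* With $y_t=e^{w_t}$,
$$\Lambda_t=c_t^{a}e^{-aw_t}(1-b_te^{-w_t})^{-a}$$
is holomorphic on $\operatorname{Re}w_t>\log y_0$, and locally bounded uniformly in $\theta$. The integral in (A.3) is therefore constant on the product of these half-planes. Adding $2\pi ik_t$ to $w_t$ multiplies $\Lambda_t$ by $z^{k_t}$, where $z=e^{-2\pi ia}$.

Fix real $y_t>y_0$ and expand the exponential. In multi-index notation,
$$\sum_{j\in\mathbb N_0^T}\frac{(-1)^{|j|}}{j!}\int\Lambda^jz^{j\cdot k}\,dm$$
does not depend on $k\in\mathbb Z^T$. Let $\lambda_j$ be the image of $\Lambda^jm$ under $\theta\mapsto(z^{j_1},\dots,z^{j_T})$. The finite measure $\lambda=\sum_j(-1)^{|j|}\lambda_j/j!$ on the torus has constant Fourier coefficients. It is thus concentrated at $(1,\dots,1)$.

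*Step 2: restricting to a circle.* Let $p$ be a vector of positive integers with greatest common divisor one. The map $\zeta\mapsto(\zeta^{p_1},\dots,\zeta^{p_T})$ is injective on the unit circle. For $l\in\mathbb Z$, integrate against $\lambda$ the function that equals $\zeta^l$ at $(\zeta^{p_1},\dots,\zeta^{p_T})$ when $\zeta$ is not a root of unity, and equals zero elsewhere. The result is zero.

Suppose that $z^{j_t}=\zeta^{p_t}$ for all $t$, with $\zeta$ not a root of unity. Then $j\ne0$, $z$ is not a root of unity, and $z^{j_tp_{t'}-j_{t'}p_t}=1$ for all $t,t'$. It follows that $j=rp$ for an integer $r\ge1$, and that $\zeta=z^r$. The converse is clear. Since $z$ is a root of unity exactly when $a$ is rational, we obtain
$$\sum_{r\ge1}\frac{(-1)^{r|p|}}{(rp)!}\int\Lambda^{rp}z^{rl}\,dm^\circ=0 .$$
Let $A$ bound all $\Lambda_t$. Using $(rp)!\ge(p!)^r$,
$$\Big|\int\Lambda^pz^l\,dm^\circ\Big|\le2A^{|p|}\sum_{r\ge2}\Big(\frac{A^{|p|}}{p!}\Big)^{r-1}.\tag{A.4}$$

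*Step 3: small moments are zero.* Fix positive integers $p_2,\dots,p_T$, and take $p_1=1+xp_2$ with $x\in\mathbb N$. These vectors have greatest common divisor one, which is where $T\ge2$ is used. The right side of (A.4) is $O(e^{-Sx})$ for every $S$.

By Lemma 2, the image of $\Lambda_1\Lambda_2^{p_2}\cdots\Lambda_T^{p_T}z^lm^\circ$ under $-p_2\log\Lambda_1$ vanishes. Hence $\int\Lambda^pz^ldm^\circ=0$ for all positive integer vectors $p$ and all $l\in\mathbb Z$. The $\Lambda_t$ are bounded away from zero. By the Stone–Weierstrass theorem, the image of $m^\circ$ under $(z,\Lambda_1,\dots,\Lambda_T)$ therefore vanishes, for every choice of the $y_t$.

*Step 4: recovering locations and scales.* Disintegrate $m^\circ$ over $z$. Almost every conditional measure annihilates $\Lambda^p$ for all rational $p$ and rational $y_t>y_0$, and by continuity for all real ones. It has the form $\sum_am_a$, where $a$ runs through finitely many values that differ by integers. Thus
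$$\sum_a\prod_ty_t^{-ap_t}\int\prod_tc_t^{ap_t}(1-b_t/y_t)^{-ap_t}\,dm_a=0 .$$
For a dense set of $p\in\mathbb R^T$, the numbers $ap_1$ are distinct modulo one and no $ap_t$ is an integer. Expand in powers of $1/y_t$. Different values of $a$ contribute different powers of $y_1$, and no binomial coefficient vanishes. Hence
$$\int\prod_tc_t^{ap_t}b_t^{k_t}\,dm_a=0\qquad\text{for all }a\text{ and all }k\in\mathbb N_0^T .$$
By continuity this holds for every real $p$. So $m_a$ annihilates all polynomials in $(b,c)$, and $m_a=0$. This proves $m^\circ=0$.

If $\Pi(\xi\notin\mathbb Q)=1$, it follows that $\Pi'(\xi\notin\mathbb Q)=1$, and then $\Pi=\Pi'$. ∎

## A.4. Oracle risk

**Proof of Theorem 2.** The probability measures on $\Theta$ form a compact metrizable set, on which $\Pi'\mapsto F_{\Pi'}\in L^2(w)$ is continuous. The function $\widehat F$ has mean $F_{\Pi_N}$ and pointwise variance at most $1/(4n)$. Therefore
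$$\|F_{\widehat\Pi}-F_\Pi\|_{L^2(w)}\le2\|\widehat F-F_\Pi\|_{L^2(w)}\xrightarrow{p}0 .$$
Theorem 1 and compactness give $\widehat\Pi\to\Pi$ in probability.

Since $\xi>-1$, the density $p_\theta(y)$ is jointly continuous. Hence $Q_{\widehat\Pi}\to Q_\Pi$ in probability, uniformly on every compact subset $A$ of the open set $\{y:\int p_\theta(y)d\Pi>0\}$. We can make $P_\Pi(A)$ arbitrarily close to one, and $P_{\Pi_N}(A)\to P_\Pi(A)$ by Scheffé's lemma. All rules are bounded by $\sup|Q|$, so
$$\frac1N\sum_i\mathbb E\{Q_{\widehat\Pi}(Y_i)-Q_\Pi(Y_i)\}^2\to0 .$$
Finally, $\theta\mapsto\mathbb E_\theta\{Q_\Pi(Y)-Q(\theta)\}^2$ is continuous, again by Scheffé's lemma. Its integral against $\Pi_N$ converges to $\mathcal R(\Pi)$. ∎

## A.5. A stability inequality for the L-skewness

Let $Z_1,Z_2,Z_3$ be independent with density $h_\xi$. For $0<r\le1/2$ put
$$F_\xi^\pm(r)=\mathbb P\{|Z_1-Z_2|\le\pm r(2Z_3-Z_1-Z_2)\},$$
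and for $\operatorname{Re}s<0$ put
$$M^\pm(\xi,s)=\cos(\pi s/2)\int_0^{1/2}r^{-s-1}F_\xi^\pm(r)\,dr .$$
With $x=(1-3r)/(1+r)$ we have $3F_\xi^+(r)=1-K_\xi(x)$ and $3F_\xi^-(r)=K_\xi(-x)$. For probability measures $\nu,\nu'$, and $s$ in a bounded subset of $\{\operatorname{Re}s\le-1\}$, it follows that
$$\Big|\int M^\pm(\xi,s)\,d(\nu-\nu')\Big|\le C\|K_\nu-K_{\nu'}\|.\tag{A.5}$$

The poles of $M^+$ will detect positive shapes, and those of $M^-$ negative shapes. Put $j_+=1$, $j_-=2$ and $s_{jk}(\xi)=j/|\xi|+k$. When $\xi$ is continued to complex values from $\{\pm\xi>0\}$, $|\xi|$ stands for $\pm\xi$.

**Lemma 6.** *Let $B,S>0$.*

*(i) There is $\delta>0$ such that, for $\xi\in[-B,B]$ with $\pm\xi\le\delta$, the function $M^\pm(\xi,\cdot)$ extends holomorphically to $\operatorname{Re}s<S$. It is bounded on compact subsets, uniformly in $\xi$.*

*(ii) There are analytic functions $c_{jk}$ on $\{\pm\xi>0\}$, for $j\ge j_\pm$ and $k\ge0$, with $c_{j_\pm0}>0$ and the following property. For each compact interval $J\subset\{\pm\xi>0\}$, the function*
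$$M^\pm(\xi,s)-\sum_{j,k}\frac{c_{jk}(\xi)}{s_{jk}(\xi)-s}$$
*extends holomorphically in $(\xi,s)$ for $\xi$ near $J$ and $\operatorname{Re}s<S$. The sum runs over the finitely many $(j,k)$ with $\min_Js_{jk}\le S+1$.*

**Proof.** We use two consequences of Taylor's formula. In both, the possible poles lie at the odd integers and are cancelled by the cosine.

- If $F$ is bounded, and is odd and $C^l$ near zero, then $\cos(\pi s/2)\int_0^{1/2}r^{-s-1}F(r)dr$ extends holomorphically to $\operatorname{Re}s<l$.
- If $f$ is even and belongs to $\mathcal B=C^l[-\frac12,\frac12]\cap L^1(-1,1)$, the same is true of $\mathcal T_sf=\cos(\pi s/2)\int_{-1}^1|p|^{-s}f(p)dp$.

The extensions are locally bounded in terms of the corresponding norms. Fix an integer $l>S$.

*Shapes near zero.* A change of variables gives
$$F_\xi^\pm(r)=2\int_{\mathbb R}\int_0^\infty h_\xi(u\pm v)\int_{-rv}^{rv}h_\xi(u+p)h_\xi(u-p)\,dp\,dv\,du ,$$
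and the right side is odd in $r$. Apply Lemma 1 with $l+2$ in place of $l$. The $p$-derivatives of the inner product, up to order $l$, are $O\{(1+|u|)^{-l-2}\}$, because one of $|u+p|$ and $|u-p|$ is at least $|u|$. Also $\int_0^\infty v^kh_\xi(u\pm v)dv\le C(1+|u|)^l$ for $k\le l$. So $F_\xi^\pm$ is bounded in $C^l$ uniformly for $|\xi|\le\delta$, and (i) holds for these shapes.

*Nonzero shapes.* Put $a=1/\xi$ and $V_t=1+\xi Z_t$, which has density $|a|v^{-a-1}e^{-v^{-a}}$. Write
$$(V_1,V_2,V_3)=u\,(1+p,\ 1-p,\ 1+q).$$
The Jacobian is $2u^2$. Integrating out $u$ shows that $(p,q)\in(-1,1)\times(-1,\infty)$ has density
$$\rho(p,q)=\frac{4a^2(1-p^2)^{-a-1}(1+q)^{-a-1}}{\{A(p)+(1+q)^{-a}\}^3},\qquad A(p)=(1+p)^{-a}+(1-p)^{-a}.$$
This density is even in $p$. For $|p|\le1/2$, each $p$-derivative is bounded by a constant times the integrable function $\rho(0,q)$, locally uniformly in $a$. By (A.1), $\rho$ is holomorphic in $a$ near the real axis, and the same bounds hold in terms of its value at $\operatorname{Re}a$.

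If $\pm\xi<0$, then $F_\xi^\pm(r)=\int_{-1}^0\int_{-r|q|}^{r|q|}\rho\,dp\,dq$. This is odd and smooth in $r$, uniformly for $\delta\le|\xi|\le B$. This completes (i).

If $\pm\xi>0$, then $F_\xi^\pm(r)=\mathbb P(|p|\le rq)$. Fix a large $q_0\ge2$. The part with $q\le q_0$ is odd and smooth near $r=0$, so it contributes a holomorphic function. The part with $q>q_0$ contributes
$$\frac1s\Big\{\int_{q_0}^\infty q^s\,\mathcal T_s\rho(\cdot,q)\,dq-2^s\cos(\pi s/2)\,\mathbb P(q>q_0)\Big\},$$
where the singularity at $s=0$ is removable.

Expand $\rho$ in powers of $(1+q)^{-a}/A$ if $a>0$, and in powers of $A(1+q)^a$ if $a<0$. Then expand in powers of $1/q$. This gives
$$\rho(p,q)=\sum_{j\ge j_\pm}\sum_{k\ge0}\rho_{jk}(p)\,q^{-s_{jk}-1},$$
with leading terms
$$\rho_{10}=4a^2(1-p^2)^{-a-1}A^{-3}\quad(a>0),\qquad\rho_{20}=4a^2(1-p^2)^{-a-1}\quad(a<0).$$
These leading terms lie in $\mathcal B$. Multiplication by $1/A$ (for $a>0$) or by $A$ (for $a<0$) is bounded on $\mathcal B$. So, for large $q_0$, the series converges absolutely in $\mathcal B$, uniformly for $q\ge q_0$ and for $\xi$ in a complex neighbourhood of $J$.

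The terms omitted from the sum in (ii) add up to $O(q^{-S-1})$ in $\mathcal B$ and contribute no pole. Each remaining term contributes
$$\frac{q_0^{\,s-s_{jk}}\,\mathcal T_s\rho_{jk}}{s\,(s_{jk}-s)} .$$
Here $\mathcal T_s\rho_{jk}$ is entire in $s$, because $\rho_{jk}$ is even and smooth near zero, and it is holomorphic in $a$. This proves the representation with $c_{jk}=\mathcal T_{s_{jk}}\rho_{jk}/s_{jk}$.

*Positivity of the leading coefficient.* For $a=-\beta<0$, the beta integral and the reflection formula give
$$\mathcal T_s\{(1-p^2)^{\beta-1}\}=\frac{\pi\,\Gamma(\beta)}{\Gamma\{(1+s)/2\}\,\Gamma\{\beta+(1-s)/2\}} .$$
This is positive at $s=s_{20}=2\beta$.

For $a>0$ and $0<s<1$, compute $\cos(\pi s/2)\,\mathbb E|V_1-V_2|^{-s}$ in two ways. First use the coordinates $(u,p)$. Then use $\int_0^\infty v^{s-1}\cos(vx)dv=\Gamma(s)\cos(\pi s/2)|x|^{-s}$, where the exchange with the expectation is justified by inserting $e^{-\epsilon v}$ and letting $\epsilon\downarrow0$. The result is
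$$2^{1-s}a\,\Gamma(2+s/a)\,\mathcal T_s\{(1-p^2)^{-a-1}A^{-2-s/a}\}=\frac1{\Gamma(s)}\int_0^\infty v^{s-1}|\mathbb Ee^{ivV_1}|^2dv .$$
All derivatives of the Fréchet density are integrable, so its characteristic function decays faster than any power. Both sides are therefore holomorphic on $\operatorname{Re}s>0$, and they agree at $s=a$. There the right side is positive and the left side is a positive multiple of $c_{10}$. ∎

Call a family of functions $\omega\in C^L(\mathbb R)$, indexed by integers $L\ge2$, *tame* if for some constant $A_0$,
$$\sup|\omega^{(k)}|\le A_0(A_0L)^k,\qquad0\le k\le L.\tag{A.6}$$
Tame cutoffs are obtained by convolving an indicator with $L+1$ uniform densities of width proportional to $1/L$. Sums and products of tame functions are tame, and a fixed analytic function satisfies (A.6) on compact sets.

Composition with a fixed analytic map also preserves (A.6) on compact sets. Indeed, any Taylor polynomial of $\omega$ is bounded by $A_0e^{A_0L|w|}$ at a complex increment $w$. Cauchy's estimate on a circle of radius proportional to $k/L$ then bounds the $k$th derivative of the composition by $C(CL)^k$. These cutoffs and the almost analytic extension below are standard tools (Hörmander, 1983).

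**Proposition 1.** *Fix $0<\delta_0<B$ and $A_0$. There are $C>0$ and $c\in(0,1]$ with the following property. For all probability measures $\nu,\nu'$ on $[-B,B]$, all $L\ge2$, and all $\omega$ that satisfy (A.6) and vanish on $[-\delta_0,\delta_0]$,*
$$\Big|\int\omega\,d(\nu-\nu')\Big|\le C\big(e^{-L}+e^{CL}\|K_\nu-K_{\nu'}\|^c\big).$$

**Proof.** By splitting $\omega$, assume that it is supported in $\{\pm\xi>0\}$. Use the variable $x=j_\pm/|\xi|$, so that $s_{jk}=jx/j_\pm+k$. Put $x_0=j_\pm/B$ and $x_1=j_\pm/\delta_0$.

*A triangular equation.* Let $\chi$ be a tame cutoff that vanishes on $(-\infty,x_0/2]$ and equals one on $[x_0,\infty)$. Consider
$$f(x)=\frac{\chi(x)}{c_{j_\pm0}(\xi)}\Big\{\omega(\xi)-\sum_{(j,k)\ne(j_\pm,0)}c_{jk}(\xi)f(jx/j_\pm+k)\Big\},\qquad\xi=\pm j_\pm/x .$$
The term involving $\omega$ is supported in $[x_0/2,x_1]$. On the support of $\chi$, every argument of $f$ in the sum exceeds $x$ by at least $\min(1,x_0/4)$. Successive substitution therefore ends after a number of steps that does not depend on $L$, with finitely many terms at each step. It yields a tame $f$, supported in $[x_0/2,x_1]$, with
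$$\sum_{j,k}c_{jk}(\xi)f\{s_{jk}(\xi)\}=\omega(\xi),\qquad0<\pm\xi\le B.\tag{A.7}$$

*An integral representation.* Let $\chi_0$ be a fixed smooth function that equals one on $[-y_0,y_0]$ and vanishes outside $[-2y_0,2y_0]$. Define
$$\widetilde f(x+iy)=\chi_0(y)\sum_{k<L}f^{(k)}(x)\frac{(iy)^k}{k!}.$$
For $|y|\le y_0$ we have $\bar\partial\widetilde f=f^{(L)}(x)(iy)^{L-1}/\{2(L-1)!\}$. This is $O(e^{-L})$ if the constant $y_0$ is small enough. Everywhere, $|\bar\partial\widetilde f|\le Ce^{CL}$.

Apply Lemma 6 with $S=x_1+1$, taking $\delta\le\delta_0$ and $J=\{\delta\le\pm\xi\le B\}$. By the Cauchy–Pompeiu formula, integration over the plane against $\pi^{-1}\bar\partial\widetilde f$ sends $(s_{jk}-s)^{-1}$ to $f(s_{jk})$. It sends functions holomorphic on $\operatorname{Re}s<S$ to zero. With (A.7), this gives
$$\omega(\xi)=\frac1\pi\iint\bar\partial\widetilde f(s)\,M^\pm(\xi,s)\,dx\,dy,\qquad s=x+iy,\tag{A.8}$$
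for every $\xi\in[-B,B]$. Both sides vanish when $\pm\xi\le\delta$.

*The estimate.* Integrate (A.8) against $\nu-\nu'$. Simple poles are locally integrable in the plane, uniformly in their position. The strip $|y|\le y_0$ thus contributes $O(e^{-L})$.

On each of the two rectangles $-3<x<S-\frac12$, $y_0/2<|y|<3y_0$, the function $\int M^\pm(\xi,s)\,d(\nu-\nu')$ is holomorphic and bounded by a constant. Where $x\le-1$ it obeys (A.5). By the two-constants theorem, it is at most $C\|K_\nu-K_{\nu'}\|^c$ on the compact set $x\in[x_0/2,x_1]$, $y_0\le|y|\le2y_0$. This bounds the remaining contribution. ∎

## A.6. Rates for the distribution of the shape

**Proof of Theorem 3.** Put $\epsilon=\|K_{\widehat\nu}-K_{\nu_N}\|$. Since $\epsilon\le2\|\widehat K-K_{\nu_N}\|$ and $\mathbb E\widehat K=K_{\nu_N}$, we have $\mathbb E\epsilon^2\le2/n$. Choose $B$ with $\Xi\subset[-B,B]$.

*Upper bounds in (b)–(d).* Let $\omega_0$ be 1-Lipschitz, zero at the origin and constant on each side of $[-B,B]$. It is within $2\delta_0$ of
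$$\omega_1(\xi)=\omega_0\{\operatorname{sign}(\xi)(|\xi|-2\delta_0)_+\}.$$
Convolve $\omega_1$ with $Lk(L\,\cdot)$, where $k$ is a Schwartz function with integral one and Fourier transform supported in $[-1,1]$. This changes it by $O(1/L)$, and the result is tame by Bernstein's inequality. Multiply by a tame cutoff that vanishes on $[-\delta_0,\delta_0]$ and equals one outside $[-2\delta_0,2\delta_0]$. The error remains $O(1/L)$. Proposition 1 and Kantorovich duality give
$$\mathbb E\,W_1(\widehat\nu,\nu_N)\le4\delta_0+C\big(L^{-1}+e^{CL}n^{-c/2}\big),$$
with constants depending on $\delta_0$. Take $L=\max(2,\lfloor c'\log n\rfloor)$ with $c'$ small. Letting $n\to\infty$ and then $\delta_0\to0$ proves (b).

If $0\notin\Xi$, choose $\delta_0$ so that $[-2\delta_0,2\delta_0]$ misses $\Xi$. After subtracting a constant, every 1-Lipschitz function on $\Xi$ has a bounded 1-Lipschitz extension that vanishes on this interval. The term $4\delta_0$ then disappears, which proves the upper bound in (c).

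For (d), multiply $\omega$ by a tame cutoff that equals one on $\Xi$ and is supported close to it. Apply Proposition 1 with $L$ of the same form.

*Part (e).* Let $\nu$ be the limit of $\nu_N$. The approximation argument above also shows that $\nu'\mapsto K_{\nu'}$ is injective on the probability measures on $\Xi$. The criterion is $O_p(n^{-1/2})$ at $\nu_N$. The measures with fewer than $G$ atoms form a compact set that excludes $\nu$, so there the criterion is bounded away from zero with probability tending to one. Hence $\mathbb P(\widehat G=G)\to1$, and the estimated atoms and weights are consistent.

Let $M=M^\pm$, with the sign of $\Xi$. We claim that the $2G$ functions $M(\xi_{(g)},\cdot)$ and $\partial_\xi M(\xi_{(g)},\cdot)$ are linearly independent on $(-2,-1)$. Any relation among them continues meromorphically by Lemma 6(ii). Among the groups with a nonzero coefficient, take the one with the largest $|\xi_{(g)}|$. It alone has a pole at $j_\pm/|\xi_{(g)}|$. This pole is double if the coefficient of the derivative is nonzero, and simple otherwise, which is a contradiction.

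There are therefore $2G$ points $s_l\in(-2,-1)$ for which the map
$$(\pi_g,\xi_{(g)})_{g\le G}\longmapsto\Big(\sum_g\pi_gM(\xi_{(g)},s_l)\Big)_{l\le2G}$$
has an invertible Jacobian at the limiting parameters. Its local inverse is Lipschitz. By (A.5), its values at the estimator and at $\nu_N$ differ by $O_p(n^{-1/2})$. This proves (e).

*Lower bound in (c).* We use moment matching, as in Lepski, Nemirovski and Spokoiny (1999). Take $N=\lceil n\rceil$ independent individuals with
$$Y_{i,t}=\operatorname{sign}(\xi_i)(E_{i,t}/E_{i,0})^{-\xi_i},$$
where all $E_{i,t}$ are independent standard exponentials, independent of the shapes. Given $(\xi_i,E_{i,0})$, these are independent GEV variables with shape $\xi_i$ and a common location and scale. Given $\xi_i=1/a$ alone, the vector $(\log|Y_{i,t}|)_t$ has density
$$\frac{T!\,|a|^Te^{-a\sum_tw_t}}{(1+\sum_te^{-aw_t})^{T+1}} .$$
By (A.1), this is a bounded holomorphic $L^1$-valued function of $\xi$ on some disc $|\xi-\xi_0|\le2r$ with $[\xi_0-r,\xi_0+r]\subset\Xi$. On this interval, its Taylor polynomial of degree $L-1$ has $L^1$ error $O(2^{-L})$.

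For $b\in\{0,1\}$, let $\nu^{(b)}$ be the law of $\xi_0+r\cos\{(2U+b)\pi/L\}$, with $U$ uniform on $\{0,\dots,L-1\}$. These two laws agree on polynomials of degree less than $L$. A fixed proportion of the mass of $\nu^{(0)}$ lies at distance at least $c/L$ from the support of $\nu^{(1)}$, so $W_1(\nu^{(0)},\nu^{(1)})\ge c/L$.

Drawing the shapes from $\nu^{(0)}$ or from $\nu^{(1)}$ gives two panel laws at total variation distance $\Delta\le CN2^{-L}$. The larger of the two risks of any estimator is at least $(1-\Delta)W_1(\nu^{(0)},\nu^{(1)})/2$. Taking $L=\lceil C'\log n\rceil$ with $C'$ large proves the bound.

*Part (a).* The point mass at the midpoint of $\Xi$ has loss at most $|\Xi|/2$. For the lower bound it suffices to treat $T=2$. Take $N=\lceil n\rceil$ independent individuals with a common shape. Let $\log\sigma_i$ and $\mu_i$ be independent and uniform on $[-D,D]$ and $[-e^{2D},e^{2D}]$.

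The data of one individual are equivalent to
$$\big(\mu+\sigma\min(Z_1,Z_2),\ \log\sigma+\log|Z_1-Z_2|\big),$$
together with an independent fair coin that gives the order. Given $(Z_1,Z_2)$, the total variation distance between the law of this pair and that of $(\mu,\log\sigma)$ is at most
$$e^{-D}|\min(Z_1,Z_2)|+D^{-1}\big|\log|Z_1-Z_2|\big| .$$
It is also at most one. By dominated convergence, the two panel laws obtained from the endpoints of $\Xi$ merge in total variation as $D\to\infty$. The two-point bound above then gives $\mathcal M_2(n)\ge|\Xi|/2$. ∎
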